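# A SHORT PROOF OF THE BARITOMPA–BULGER–WOOD BOUND FOR QUANTUM MINIMISATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming a numerically observed bound on the cost of one quantum search, Baritompa, Bulger and Wood bounded the expected cost of Dürr and Høyer's minimisation algorithm. We prove their theorem, with the same constant and with repeated objective values allowed, by subtracting two instances of one elementary identity. The proof computes no visiting probabilities and needs no separate argument for ties.

**Key words.** discrete optimisation, Grover adaptive search, pure adaptive search, quantum minimum finding

**AMS subject classifications.** 90C30, 68Q12, 68Q25

## 1. Introduction

The purpose of this paper is to simplify the analysis of a basic quantum optimisation method.

Dürr and Høyer [6] minimise a function on $N$ points by repeatedly searching for a point better than the current one. Each search uses the extension by Boyer et al. [4] of Grover's algorithm [7]. Suppose that finding one of $t$ better points takes at most $1.32\sqrt{N/t}$ queries in expectation. Under this assumption, Baritompa, Bulger and Wood [3, Theorem 6.2] proved that if $s$ points are strictly better than all the others, then one of them is found in at most

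$$1.32\sqrt N\sum_{r=s+1}^{N}\frac{1}{r\sqrt{r-1}}$$

queries in expectation.

Their proof has three stages. It first quotes the probability that a given point is ever visited, from [9] and from an inductive lemma in [6]. It then sums the search costs against these probabilities. Finally it rewrites and estimates the contribution of each block of equal values, thereby repairing the treatment of ties in [6]. Van Apeldoorn et al. [2, Appendix C] also use visiting probabilities, followed by a separate estimate of the resulting sum, to obtain an order bound for arbitrary sampling distributions. Turkalj [8] obtains an order bound for a variant on partially ordered sets by grouping the sizes of the improving regions dyadically.

The closest precursor of our argument is that of Ahuja and Kapoor [1], who assume distinct values. They express the expected cost from one point through the costs from all better points, and subtract consecutive equations; see also Cade et al. [5, Appendix B.1]. We borrow the subtraction, but apply it to a start drawn uniformly from the first $k$ points in sorted order, *even when these points include only part of a block of equal values*. This gives a two-term identity that holds with or without ties and replaces all three stages above.

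**Outline.** Section 2 fixes notation and Section 3 describes the algorithm. Section 4 contains the theorem and its whole proof. Section 5, which that proof does not use, discusses the assumed search bound, and Section 6 concludes.

## 2. Optimisation problem

Let $f$ be a real-valued function to be minimised on a set $S$ of $N$ points. For the analysis only, label the points $1,\dots,N$ so that

$$f(1)\le f(2)\le\cdots\le f(N).$$

The *improving region* of a point $r$ is $\{w:f(w)<f(r)\}$. It has the form $\{1,\dots,t_r\}$, where $t_r\le r-1$, and the points $t_r+1,\dots,r$ all have the value $f(r)$.

## 3. Dürr and Høyer's method

We use the standard model of Grover search, derived in [4] and adopted as an axiom in [3].

**AXIOM 1.** Suppose that the current point has an improving region of size $t\ge1$, and put $\theta=\arcsin\sqrt{t/N}$. A Grover search of $n$ rotations outputs a point of that region with probability $\sin^2((2n+1)\theta)$. Given that it does so, the point is uniformly distributed in the region. Each search uses fresh randomness.

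Such a search is charged $n+c$ queries, where the fixed number $c>0$ accounts for checking the output. The value of $c$ plays no part until Section 5. Fix also a parameter $\lambda>1$.

**Boyer et al. search from a point $x$**

1. For $j=0,1,2,\dots$, do:
   - (a) Draw $n$ uniformly from $\{0,\dots,\lceil\lambda^j\rceil-1\}$.
   - (b) Run a Grover search of $n$ rotations for the improving region of $x$.
   - (c) If the output is better than $x$, return it and stop.

**Dürr and Høyer's algorithm**

1. Draw a starting point $x$ uniformly from $S$.
2. Repeatedly replace $x$ by the result of a Boyer et al. search from $x$.

As in [3, Theorem 6.2], we count the queries made in step 2 until a target point is found. Counting the evaluation of the starting point would add one.

Write $B(t)$ for the expected cost of a Boyer et al. search when the improving region has size $t$. If $B(t)$ is finite, the search stops with probability one. The point returned is then uniform in the improving region, because this is so whichever trial succeeds. Since every search begins again at $j=0$, the rest of the run depends on the past only through the point returned.

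## 4. The performance bound

Theorem 6.2 of [3] is the case $\lambda=1.34$, $C=1.32$ of the following statement. In that case (4.1) is given by the hypothesis of their theorem, which they call Observation 1.

**THEOREM 4.1.** *Let $1\le s\le N$, and suppose that $s$ points of $S$ are strictly better than the other $N-s$. Assume that*

$$B(t)\le C\sqrt{N/t}\qquad\text{for } s\le t<N. \tag{4.1}$$

*Then the expected number of queries that Dürr and Høyer's algorithm needs to find one of these $s$ points is at most*

$$C\sqrt N\sum_{r=s+1}^{N}\frac{1}{r\sqrt{r-1}}. \tag{4.2}$$

*Proof.* For $s\le k\le N$, let $E_k$ be the expected cost of reaching $\{1,\dots,s\}$ when the starting point is drawn uniformly from $\{1,\dots,k\}$, with step 2 unchanged. It is finite, since fewer than $N$ searches are needed and each has bounded mean cost. We have $E_s=0$, and we must bound $E_N$.

Fix $r>s$ and put $t=t_r$, so that $s\le t\le r-1$. Let $k$ be $r-1$ or $r$. With probability $t/k$ the starting point lies in $\{1,\dots,t\}$, and it is then uniform there. Otherwise it has the value $f(r)$, and one search, of mean cost $B(t)$, replaces it by a uniform point of $\{1,\dots,t\}$. In both cases the expected cost still to come is $E_t$. Hence

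$$E_k=E_t+\Bigl(1-\frac tk\Bigr)B(t). \tag{4.3}$$

Subtract the case $k=r-1$ from the case $k=r$. Using (4.1) and then $t\le r-1$, we get

$$E_r-E_{r-1}=\frac{t\,B(t)}{r(r-1)}\le\frac{C\sqrt{Nt}}{r(r-1)}\le\frac{C\sqrt N}{r\sqrt{r-1}}. \tag{4.4}$$

Summing over $r=s+1,\dots,N$ gives (4.2). □

**REMARK 1.** Summing the equality in (4.4) gives the exact cost,

$$E_N=\sum_{r=s+1}^{N}\frac{t_r\,B(t_r)}{r(r-1)}.$$

This shows why ties need no attention. They lower $t_r$, which raises the bound on $B(t_r)$ and causes the difficulty pointed out in [3]. However, only the product $t_rB(t_r)$ occurs here, and its bound $C\sqrt{Nt_r}$ falls. The proof in [3] ends with the same comparison, reached by way of the visiting probabilities and the rewriting of each block.

**REMARK 2.** Since

$$\frac1{\sqrt{r-1}}-\frac1{\sqrt r}=\frac{1}{\sqrt{r(r-1)}\,(\sqrt r+\sqrt{r-1})}\ge\frac1{2r\sqrt{r-1}},$$

the bound (4.2) is at most $2C(\sqrt{N/s}-1)$.

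## 5. The assumed search bound

The constant $1.32$ is supported in [3] by a numerical plot. It is a hypothesis both there and here, and we do not prove it. This section identifies the cost convention to which it refers, and verifies (4.1) with a larger constant.

**The cost of checking.** Let $1\le t<N$ and $m_j=\lceil\lambda^j\rceil$. If trial $j$ of a Boyer et al. search is reached, it fails with probability

$$q_j=\frac1{m_j}\sum_{n=0}^{m_j-1}\cos^2((2n+1)\theta)=\frac12+\frac{\sin(4m_j\theta)}{4m_j\sin2\theta}.$$

This is Lemma 2 of [4]. It follows by summing the identity $2\sin2\theta\,\cos((4n+2)\theta)=\sin(4(n+1)\theta)-\sin(4n\theta)$. Consequently

$$B(t)=\sum_{j=0}^{\infty}\Bigl(\frac{m_j-1}{2}+c\Bigr)\prod_{i=0}^{j-1}q_i. \tag{5.1}$$

The series in [3, Theorem 6.1], from which $1.32$ was read, is (5.1) with $c=1/2$. The axiom in [3], however, charges $c=1$. The difference matters: for $t=N/2$ every trial succeeds with probability $1/2$, so $c=1$ gives $B(t)\ge2>1.32\sqrt2$. The observed constant should therefore be read with $c=1/2$. Theorem 4.1 is valid under either convention.

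**A proved constant.** The next estimate uses the argument of [4, Theorem 3], which splits the series where the failure probability comes under control. We do not try to optimise the constant.

**PROPOSITION 5.1.** *If $\lambda=1.34$ and $0<c\le1$, then (4.1), and hence the bound (4.2), holds with $C=20$.*

*Proof.* Trial $0$ costs at most $1$, and $q_0=\cos^2\theta$. If reached, trial $j$ has mean cost at most $(m_j+1)/2\le\frac32\lambda^j$. Let $J$ be the least integer with $\lambda^J\ge2/\sin2\theta$. Then $J\ge1$ and $\lambda^J\cos^2\theta<\lambda\cot\theta$, and $q_i\le5/8$ for all $i\ge J$. Splitting (5.1) at $J$ gives

$$B(t)\le1+\frac32\,\lambda^J\cos^2\theta\left(\frac1{\lambda-1}+\frac1{1-5\lambda/8}\right)\le1+19\cot\theta\le\frac{20}{\sin\theta}=20\sqrt{N/t}.\qquad\square$$

## 6. Conclusion

Under its original hypothesis, the bound of Baritompa, Bulger and Wood follows from comparing uniform starts among the first $r$ and the first $r-1$ points. The identity (4.3) behind this comparison uses only that each improvement is uniform in the improving region, at a finite mean cost determined by the size of that region. It therefore applies to any implementation of pure adaptive search [9] with these two properties.
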